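# Scale-Free Memory at the Critical Point of Echo State Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Echo state networks are known to be universal for filters with fading memory. This paper shows that tanh networks whose largest singular value is exactly one reach a strictly larger class. The networks have designed weights, start in a prescribed state and take inputs from a compact set. Their linear readout is multiplied by a power of the elapsed time, or divided by a second linear readout. Under these conditions, any continuous functional of the entire history, rescaled to unit length, is approximated by one finite network, uniformly over all inputs and all lengths. So is any causal softmax transformer with rotary or no position encoding. For functionals of the rescaled history the price is determined exactly: with linear readouts of size $O(t^\gamma)$, $\gamma\ge1/2$, the infimum of the error equals the distance of the target from the Volterra polynomials of degree at most $\lfloor\gamma-1/2\rfloor$. Below the critical point, no subexponentially growing linear readout does better on these targets than a constant. As an application, one critical network compresses all Markov sources of a given alphabet and order with positive transition probabilities, with the optimal logarithmic redundancy.

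## Notations in formulas

| Symbol | Meaning |
|---|---|
| $U$, $u_t$ | compact input set in a Euclidean space, input at time $t$ |
| $\mathbf x_t\in[-1,1]^d$ | state of a reservoir with $d$ neurons |
| $\mathbf W$, $s_{\max}$ | recurrent matrix, its largest singular value |
| $\mathbf w_t$, $\tilde o_t$ | readout vector, network output |
| $\nu_t$, $H$ | rescaled history, scale-free functional |
| $\mathcal V_k$ | Volterra polynomials of degree at most $k$ |
| $G_g$, $M_{\omega,j}$ | gate, running average |
| $F\simeq F'$ | $F_t-F'_t=O(t^{-3/4})$, uniformly in the input |

Vectors carry the Euclidean norm. All $O(\cdot)$ terms are uniform in the input.

## 1 Introduction

An echo state network (ESN) is a recurrent network that forgets its initial state [1]. This echo state property (ESP) is closely tied to fading memory, that is, to outputs which depend essentially on the recent past [2, 3]. Every fading memory filter can be approximated by an ESN [4, 5]. However, even the mean of all inputs seen so far is not such a filter.

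Thus, what is gained by tuning a reservoir to the critical point? Simulations have long suggested an advantage near the edge of chaos [6]. Mayer proposed critical reservoirs in order to remove the fixed time scale of forgetting and to bring data compression into reservoir computing [7, 8]. He proved that tanh networks keep the ESP at $s_{\max}=1$, where forgetting can follow a power law [8]. This leaves open what such a network can compute that a subcritical one cannot.

The present paper answers this question for tanh networks that start in a fixed state and whose linear readout may grow polynomially with time.

1. **Universality.** Critical networks approximate, at all lengths at once, a class of filters that contains the fading memory filters, the continuous functionals of the rescaled history, and causal softmax transformers with rotary or no position encoding (Theorem 1).
2. **An exact law.** For functionals of the rescaled history, a gain $t^{k+1/2}$ gives precisely the limits of Volterra polynomials of degree at most $k$. No gain $o(t^{k+3/2})$ gives more, however large the network (Theorem 2). For $s_{\max}<1$ only constants are reached (Proposition 1).
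3. **Compression.** One critical network attains Rissanen's redundancy bound for Markov sources of a given order with positive transition probabilities (sect. 6).

There is no conflict with the ESP. The state approaches the echo state by a power law, and the long history is stored in the remaining difference.

Earlier ways around fading memory change the reservoir. Maass, Joshi and Sontag add trained feedback, which permits persistent states [9]. The closest precursor of the present construction is the HiPPO-LegS memory of Gu et al. [10], a linear system that stores moments of the rescaled history by means of externally supplied coefficients $1/t$. Here these coefficients arise from constant weights with $s_{\max}=1$. Wang, Li and Li [11] show, for continuous-time networks and under regularity assumptions, that approximation which is stable under weight perturbations forces exponentially decaying memory. The networks below are tuned, and no such stability is claimed. Theorem 2 can also be seen as a size-independent counterpart of the trade-off between memory and nonlinearity studied in [12].

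Sect. 2 fixes the setting and sect. 3 describes the target filters. Sect. 4 builds the networks, and sect. 5 proves the exact law. The longer estimates are in the appendix.

## 2 Motivation

The **network** has a fixed initial state $\mathbf x_0\in[-1,1]^d$ and, for $t\ge1$, the dynamics

$$\mathbf x_t=f_{u_t}(\mathbf x_{t-1})=\tanh(\mathbf W\mathbf x_{t-1}+\mathbf w^{in}u_t+\mathbf b),\qquad \tilde o_t=\mathbf w_t\cdot\mathbf x_t. \tag{1}$$

The vectors $\mathbf w_t$ do not depend on the input, and $\|\mathbf w_t\|$ is called the **gain**. All constructions use $\mathbf w_t=t^\gamma\mathbf w^{out}$. The lower bounds allow arbitrary sequences $\mathbf w_t$ of the stated size.

**Definition.** A network is called **critical** here if the largest singular value and the spectral radius of $\mathbf W$ both equal one.

The following lemma is a quantitative form of Mayer's theorem, proved by his method [8].

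**Lemma 1.** If $s_{\max}\le1$, two trajectories with the same input satisfy $\|\mathbf x_t-\mathbf x'_t\|\le C_0t^{-1/2}$, where $C_0$ depends only on $d$.

**Proof:** One has $|\tanh(p+\Delta)-\tanh p|\le2\tanh(|\Delta|/2)$. By Taylor expansion and compactness there is $\eta>0$ with $4\tanh^2(\Delta/2)\le\Delta^2/(1+\eta\Delta^2)$ for $|\Delta|\le2\sqrt d$. The right side is concave and increasing in $\Delta^2$. Hence $q_t=\|\mathbf x_t-\mathbf x'_t\|^2$ obeys $q_t\le q_{t-1}/(1+\eta q_{t-1}/d)$. This gives $q_t\le d/(\eta t)$, QED.

A memory without a time scale should treat the past according to the relative position $s/t$. Let $\mathcal Y$ be the set of probability measures on $[0,1]\times U$ whose first marginal is Lebesgue measure. It is compact in the weak topology. The **rescaled history** is

$$\nu_t=\sum_{s=1}^t \mathrm{Leb}|_{((s-1)/t,\,s/t]}\otimes\delta_{u_s}\in\mathcal Y .$$

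Such space-time measures are used for transformers in [13].

**Definition.** A **scale-free functional** is a continuous function $H:\mathcal Y\to\mathbb R$. A **moment** is a functional $\int y^jg(u)\,d\nu(y,u)$ with an integer $j\ge0$ and a real continuous $g$. The space $\mathcal V_k$ of **Volterra polynomials** is spanned by the products of at most $k$ moments, including the constant 1.

By the Stone–Weierstrass theorem, $\bigcup_k\mathcal V_k$ is dense in the scale-free functionals. Distances between functionals are taken in the supremum norm.

**Proposition 1.** If $s_{\max}<1$ and $\|\mathbf w_t\|\le e^{o(t)}$, then for every scale-free $H$

$$\limsup_{t\to\infty}\ \sup_{u_1,\dots,u_t}|\tilde o_t-H(\nu_t)|\ \ge\ \tfrac12(\max H-\min H).$$

**Proof:** Let $\delta>0$. By app. D there are two histories, constant on $N$ equal intervals, whose values differ by at least $\max H-\min H-\delta$. Realize them as inputs of length $t$, a large multiple of $N$. Overwrite the last $\lceil\eta t\rceil$ entries of both with one fixed element of $U$. For small $\eta>0$ this changes each value of $H$ by at most $\delta$. The two outputs now differ by at most $2\sqrt d\,\|\mathbf w_t\|s_{\max}^{\eta t}$, which tends to zero. Since $\delta$ is arbitrary, the claim follows, QED.

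## 3 Filters made of gates and averages

A **filter** $F$ is a uniformly bounded sequence of continuous functions $F_t:U^t\to\mathbb C$, $t\ge1$. By convention $F_0=0$. For a continuous $g:U\to\mathbb C$, a complex $\omega$ with $|\omega|=1$, and an integer $j\ge0$, define the **gate** and the **average**

$$(G_gF)_t=g(u_t)F_{t-1},\qquad (M_{\omega,j}F)_t=\frac1t\sum_{s=1}^t\Big(\frac st\Big)^j\omega^{t-s}F_s .$$

Both operators are bounded in the supremum norm and preserve the relation $\simeq$. Moreover,

$$(M_{\omega,j}F)_t=\omega\,(M_{\omega,j}F)_{t-1}+O(1/t). \tag{2}$$

**Definition.** A **chain** is obtained by applying finitely many gates and averages to the constant filter 1. Its **depth** is the number of averages. The space $\mathcal C_k$ consists of the filters that are $\simeq$ to a linear combination of chains of depth at most $k$. The class $\mathcal S$ is the uniform closure of $\bigcup_k\mathcal C_k$.

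**Lemma 2.** One has $\mathcal C_k\cdot\mathcal C_l\subset\mathcal C_{k+l}$. The class $\mathcal S$ is closed under gates, averages, and continuous functions of finitely many of its members.

**Proof:** The following rules are a version of the familiar shuffle product of iterated sums (cf. [14]):

$$\begin{aligned}
G_gF\cdot G_{g'}F'&=G_{gg'}(FF'),\\
G_gF\cdot M_{\omega,j}F'&\simeq\omega\,G_g(F\cdot M_{\omega,j}F'),\\
M_{\omega,j}F\cdot M_{\omega',j'}F'&\simeq M_{\omega\omega',\,j+j'+1}\big(F\cdot M_{\omega',j'}F'+F'\cdot M_{\omega,j}F\big).
\end{aligned}\tag{3}$$

The second rule follows from eq. 2. For the third, split the double sum into $s'\le s$ and $s\le s'$. The diagonal is counted twice and contributes $O(1/t)$.

Each rule shortens the chains that are multiplied, so induction on their total length gives the first claim. Thus $\mathcal S$ is a closed algebra that contains the constants and is closed under conjugation, gates and averages. Polynomial approximation completes the proof, QED.

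A **causal transformer** is a finite network of continuous maps, which act on each position separately, and of attention heads

$$\frac{\sum_{s\le t}\exp(\mathbf q_t\cdot R^{t-s}\mathbf k_s)\,\mathbf v_s}{\sum_{s\le t}\exp(\mathbf q_t\cdot R^{t-s}\mathbf k_s)} .$$

Here $\mathbf q,\mathbf k,\mathbf v$ are computed by earlier layers from the inputs, and $R$ is a fixed orthogonal matrix. This covers rotary position encoding and, for $R=I$, no position encoding.

**Lemma 3.** The class $\mathcal S$ contains

- (a) every fading memory filter, i.e., every function of $(u_t,u_{t-1},\dots)$ that is continuous in the product topology, with a fixed padding before time 1;
- (b) the filter $H(\nu_t)$, for every scale-free $H$;
- (c) every output coordinate of a causal transformer.

**Proof:** (a) One has $g(u_{t-j})\simeq(G_1^jG_g1)_t$. Polynomials in these functions are dense by the Stone–Weierstrass theorem.

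(b) One has $\int y^jg(u)\,d\nu_t\simeq(M_{1,j}G_g1)_t$, and the Volterra polynomials are dense.

(c) By Lemma 2 it suffices to treat one head whose $\mathbf q,\mathbf k,\mathbf v$ have entries in $\mathcal S$. The scores are bounded, so $\exp$ can be uniformly approximated by a polynomial. As in linear attention [15], this separates the positions $s$ and $t$. Indeed, the entries of $R^{t-s}$ are linear combinations of powers $\omega^{t-s}$ with $|\omega|=1$. Hence numerator and denominator, each divided by $t$, are uniform limits of finite sums of terms $F\cdot M_{\omega,0}F'$ with $F,F'\in\mathcal S$. The divided denominator is bounded away from zero, so the quotient is in $\mathcal S$, QED.

## 4 Critical reservoirs that average the whole history

### 4.1 Example using a single neuron

The critical neuron $r_t=\tanh r_{t-1}$ with $r_0>0$ satisfies $r_t^2\sim3/(2t)$. A small signal that is added to its activity meets the slope $1-\tanh^2r_t\approx1-3/(2t)$. Thus the neuron is a clock which provides a leak proportional to $1/t$. This is the leak of a running average.

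The difficulty is the constraint $s_{\max}=1$. A subspace that $\mathbf W$ maps isometrically onto itself has no linear connection to or from its orthogonal complement. Both writing and reading must therefore use the cubic term of tanh. The basic tool is a pair of neurons:

$$\tfrac12\big[\tanh(p+e)-\tanh(p-e)\big]=(1-\tanh^2p)\,e+O(|e|^3), \tag{4}$$

uniformly in $p\in\mathbb R$.

### 4.2 Sources, gates and integrators

A **signal** $v_t$ is a complex-valued linear function of $\mathbf x_t$. It **carries $F$ with exponent $\alpha$** if $t^\alpha v_t\simeq AF_t$ for some constant $A\ne0$.

**Sources.** Let $j\ge0$, and let $\mathbf c\in\mathbb R^{j+1}$ be a unit vector with distinct positive entries. Use $j+1$ neurons with recurrent matrix $\mathbf c\mathbf c^T$, without input or bias. Then $r_t=\mathbf c\cdot\mathbf x_t$ satisfies

$$r_t=r_{t-1}\big(1-\kappa r_{t-1}^2/3+O(r_{t-1}^4)\big),\qquad \kappa=\textstyle\sum_ic_i^4 .$$

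Start at $r_0\mathbf c$, with $r_0$ as in app. A. Solving a Vandermonde system gives a vector $\boldsymbol\chi$ for which $\sum_i\chi_ic_i^{2l+1}$ is 0 for $0\le l<j$ and 1 for $l=j$. No odd Taylor coefficient of tanh vanishes. Hence the output $\boldsymbol\chi\cdot\mathbf x_t$ is a nonzero multiple of $r_{t-1}^{2j+1}(1+O(r_{t-1}^2))$. By app. A it carries 1 with exponent $j+1/2$. Note that $\boldsymbol\chi\perp\mathbf c$ if $j\ge1$.

The other two stages receive $e_{t-1}=\delta v_{t-1}$, where $\delta>0$ is small and $v$ carries $F$ with an exponent $\alpha\ge3/2$.

**Gates.** Call $g$ **admissible** if it is a finite complex linear combination of functions $1-\tanh^2p(u)$ with real affine $p$. Admissible functions are dense in $C(U)$, because this holds for the affine ridge functions of any continuous non-polynomial function [16]. If $U$ is finite, all functions are therefore admissible.

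For each $p$ use four neurons, started at zero, with pre-activations $p(u_t)\pm\operatorname{Re}e_{t-1}$ and $p(u_t)\pm\operatorname{Im}e_{t-1}$. By eq. 4, a linear combination of the pair differences equals

$$g(u_t)e_{t-1}+O(|e_{t-1}|^3). \tag{5}$$

This output carries $G_gF$ with exponent $\alpha$.

**Integrators.** To realize $M_{\omega,j}$, put $\beta=\alpha+1+j$ and $\kappa=3/(4\beta)<1$. Choose an integer $m$ and $\mu\in(0,1)$ with

$$\frac{4+m\mu^4}{4+m\mu^2}=\kappa .$$

This is possible because the quotient is 1 at $\mu=1$, and below $\kappa$ at $\mu^2=\kappa/2$ for large $m$.

A **bank** consists of $8+m$ neurons. It uses the mutually orthogonal vectors

$$\begin{aligned}
\boldsymbol\phi&=(1,1,0,0,1,1,0,0,\mu,\dots,\mu),&\boldsymbol\psi&=(1,-1,1,-1,1,-1,1,-1,0,\dots,0),\\
\boldsymbol\zeta&=(0,0,0,0,1,-1,-1,1,0,\dots,0),&\boldsymbol\xi&=(-1,1,1,-1,0,0,0,0,0,\dots,0).
\end{aligned}$$

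Its clock, content and output are $\boldsymbol\phi\cdot\mathbf x/\|\boldsymbol\phi\|^2$, $\boldsymbol\psi\cdot\mathbf x/8$ and $\boldsymbol\xi\cdot\mathbf x/2$.

An integrator consists of two banks. Their contents are the real and imaginary parts of a signal $z_t$, and their outputs likewise form a signal $v'_t$. With $r_t$ denoting its clock, the first bank has the pre-activation

$$r_{t-1}\boldsymbol\phi+\operatorname{Re}(\omega z_{t-1})\,\boldsymbol\psi+\operatorname{Re}(e_{t-1})\,\boldsymbol\zeta .$$

The second bank uses its own clock and the imaginary parts. Both start at $r_0\boldsymbol\phi$.

**Lemma 4.** For a suitable $r_0$ and all sufficiently small $\delta$, the content $z$ carries $M_{\omega,j}F$ with exponent $\alpha$. The output $v'$ carries the same filter with exponent $\alpha+1$.

The proof is in app. B.

For example, let $U=\{0,1\}$. Take a source with two neurons, a real gate with four neurons for $g(u)=\tanh^2u$, and a single bank with $m=125$, $\mu=2/5$. For these 139 neurons, a multiple of $t^{3/2}z_t$ equals $(u_1+\dots+u_t)/t+O(t^{-3/4})$ for every input.

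### 4.3 How the stages are combined

**Proposition 2.** Let a real filter $F$ be $\simeq$ to a linear combination of chains of depth at most $k$ with admissible gates. Then there is a critical network with

$$t^{k+3/2}\,\mathbf w^{out}\cdot\mathbf x_t\simeq F_t .$$

If each chain is the constant 1 or has an average as its last operation, the exponent $k+3/2$ can be replaced by $k+1/2$.

**Proof:** For a chain of depth $l$, take a source with exponent $k-l+3/2$ and connect the stages in series. The last output carries the chain with exponent $k+3/2$. If the last stage is an integrator, its content carries the chain with exponent $k+1/2$. The constant 1 is carried with this exponent by a source. Place all chains side by side and take the real part of the appropriate linear combination.

It remains to check $\mathbf W$. Let $E_0$ be spanned by the vectors $\mathbf c,\boldsymbol\phi,\boldsymbol\psi$ of all stages. The connections inside the stages vanish on $E_0^\perp$. They fix every $\mathbf c$ and $\boldsymbol\phi$, and they rotate the plane of the two vectors $\boldsymbol\psi$ of each integrator.

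The connections between stages read along $\boldsymbol\chi$, $\boldsymbol\xi$ or gate neurons, and they write along $\boldsymbol\zeta$ or gate neurons. All these directions lie in $E_0^\perp$. Thus $\mathbf W$ is the orthogonal sum of an isometry of $E_0$ and a map on $E_0^\perp$ that is linear in the factors $\delta$. Choose these factors one after the other, so small that Lemma 4 applies and the second map has norm below one. Then the network is critical, QED.

**Theorem 1.** Let $F\in\mathcal S$ be real and let $\epsilon>0$. There are a critical tanh network, an initial state, an exponent $\gamma$ and vectors $\mathbf w^{out},\mathbf w^{norm}$ such that, for all $t\ge1$ and all $u_1,\dots,u_t\in U$,

$$\big|t^\gamma\,\mathbf w^{out}\cdot\mathbf x_t-F_t\big|\le\epsilon\qquad\text{and}\qquad\left|\frac{\mathbf w^{out}\cdot\mathbf x_t}{\mathbf w^{norm}\cdot\mathbf x_t}-F_t\right|\le\epsilon .$$

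**Proof:** Approximate $F$ by a real element of some $\mathcal C_k$. Replace its gates by nearby admissible ones and take the real part. Proposition 2 gives the first inequality for all $t$ beyond some $t_1$.

The first $t_1$ times are corrected separately. For $t\le t_1$ the remaining error is a continuous function on $U^t$. It can be approximated by a finite sum of products $g_1(u_1)\cdots g_t(u_t)$ with real admissible factors.

For each product add a neuron with initial value $\eta$ and no incoming weights or bias, followed by $t$ gates. By eq. 5, the output of this line is exactly zero at all times other than $t$. At time $t$ it is a fixed nonzero multiple of $\eta\,g_1(u_1)\cdots g_t(u_t)+O(\eta^3)$. A small $\eta$ and a suitable readout weight give the correction. The new neurons lie in $E_0^\perp$, so the network stays critical if their factors $\delta$ are small.

For the second inequality, approximate $F$ and the constant 1 side by side, with the same $\gamma$ and a smaller $\epsilon$. The gain cancels in the quotient, QED.

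## 5 The exact limit of critical memory

**Theorem 2.** Let $H$ be a scale-free functional and let $k\ge0$ be an integer.

(a) For every $\epsilon>0$ there are a critical tanh network, an initial state and a readout $\mathbf w_t=t^{k+1/2}\mathbf w^{out}$ with

$$\sup_{t\ge1}\ \sup_{u_1,\dots,u_t}|\tilde o_t-H(\nu_t)|\le\operatorname{dist}(H,\mathcal V_k)+\epsilon .$$

(b) For every tanh network with $s_{\max}\le1$, every initial state and all linear readouts with $\|\mathbf w_t\|=o(t^{k+3/2})$,

$$\limsup_{t\to\infty}\ \sup_{u_1,\dots,u_t}|\tilde o_t-H(\nu_t)|\ge\operatorname{dist}(H,\mathcal V_k).$$

In particular, the infimum of the error at gain $O(t^\gamma)$, $\gamma\ge1/2$, is $\operatorname{dist}(H,\mathcal V_{\lfloor\gamma-1/2\rfloor})$.

**Summary of the proof:** Part (a) follows from sect. 4. For part (b) the input is cut into $N$ blocks of length $n$. Exchanging a block after the first moves the state by only $O(n^{-3/2})$, while the dynamics is holomorphic on the larger scale $n^{-1/2}$. By Cauchy's estimate, every additional block that takes part in an interaction therefore costs a factor $1/n$. At the allowed gain, interactions of more than $k$ blocks are invisible. Random rounding turns what remains into a Volterra polynomial.

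**Proof of (a):** A moment of $\nu_t$ is $\simeq M_{1,j}G_g1$. By Lemma 2 and the last rule in eq. 3, a nonempty product of at most $k$ moments is $\simeq$ to a combination of chains of depth at most $k$ that end with an average. Apply the second part of Proposition 2 to a nearly best approximation of $H$ from $\mathcal V_k$. Non-admissible gates and the first time steps are handled as in Theorem 1.

**Proof of (b):** Let $\epsilon$ be the limit superior, which may be assumed finite, and let $\delta>0$.

*Step 1: test inputs.* App. D provides an integer $N$, a finite alphabet $U_0\subset U$ and a letter $a_1\in U_0$. For $\mathbf a=(a_2,\dots,a_N)\in U_0^{N-1}$, let $\nu^{\mathbf a}\in\mathcal Y$ be the history that equals $a_i$ on the $i$-th of $N$ equal intervals. App. D also provides probabilities $\pi_{i,a}(\nu)$, which as functions of $\nu$ lie in the closure of $\mathcal V_1$. If $a_2,\dots,a_N$ are drawn independently with these probabilities, then

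$$|\mathbb E\,H(\nu^{\mathbf a})-H(\nu)|\le\delta\qquad\text{for all }\nu\in\mathcal Y. \tag{6}$$

For a word $P$ over $U_0$, let $f_P$ be the map of the state under the input $P$. The set of echo states

$$X=\bigcap_{l\ge1}\ \bigcup_{|P|=l}f_P\big([-1,1]^d\big)$$

is a nested intersection of compact sets. It is nonempty and invariant under every $f_a$, $a\in U_0$.

App. C constructs a nonempty word $P_*$ that depends only on the network and on $U_0$. For positive integers $L$ and $n'$, define the blocks

$$B_a=Q\,(P_*a^L)^{n'}Q,\qquad Q=P_*^{\lfloor\sqrt{n'}\rfloor},\qquad a\in U_0, \tag{7}$$

where powers denote repetition. They have a common length $n$. Put $\Phi_a=f_{B_a}$.

As $n'\to\infty$, the rescaled history of $B_{a_1}\cdots B_{a_N}$ converges to a measure $\nu^{\mathbf a,L}$. This measure tends to $\nu^{\mathbf a}$ as $L\to\infty$. Fix $L$ such that $|H(\nu^{\mathbf a,L})-H(\nu^{\mathbf a})|\le\delta$ for all $\mathbf a$. The following estimate is proved in app. C.

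**Lemma 5.** For large $n$, each $\Phi_a$ is holomorphic and 3-Lipschitz on the tube $\{\mathbf x\in\mathbb C^d:\|\operatorname{Im}\mathbf x\|<n^{-1/2}/3\}$. If $\mathbf x$ is in this tube and $\operatorname{dist}(\mathbf x,X)\le(C_0+1)n^{-1/2}$, then

$$\|\Phi_a(\mathbf x)-\Phi_{a'}(\mathbf x)\|\le C_1n^{-3/2}\qquad(a,a'\in U_0),$$

where $C_1>0$ does not depend on $n$.

*Step 2: interactions of blocks.* Let $\mathbf x(\mathbf a)$ be the state after the input $B_{a_1}\cdots B_{a_N}$. For a function of $\mathbf a$, let $\Delta_i$ subtract the value obtained by replacing $a_i$ with $a_1$. The claim is that, for $m\ge1$ distinct indices in $\{2,\dots,N\}$,

$$\|\Delta_{i_1}\cdots\Delta_{i_m}\mathbf x(\mathbf a)\|=O(n^{-m-1/2}). \tag{8}$$

For complex $\sigma=(\sigma_2,\dots,\sigma_N)$ put $\mathbf x^{(1)}=\Phi_{a_1}(\mathbf x_0)$ and

$$\mathbf x^{(i)}=\Phi_{a_i}(\mathbf x^{(i-1)})+\sigma_i\big[\Phi_{a_1}(\mathbf x^{(i-1)})-\Phi_{a_i}(\mathbf x^{(i-1)})\big].$$

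At $\sigma=0$ these are real states, which lie within $C_0n^{-1/2}$ of $X$ by Lemma 1. Let $D_i=\|\mathbf x^{(i)}(\sigma)-\mathbf x^{(i)}(0)\|$. Then $D_1=0$. As long as $D_{i-1}<n^{-1/2}/3$, Lemma 5 applies and gives

$$D_i\le3D_{i-1}+C_1|\sigma_i|\,n^{-3/2}.$$

Put $c=3^{-N-1}/C_1$. By induction, $D_i<n^{-1/2}/3$ for all $i$ on the polydisc $|\sigma_2|,\dots,|\sigma_N|\le cn$. Hence $\mathbf x^{(N)}$ is holomorphic there. Cauchy's estimate bounds $\partial_{\sigma_{i_1}}\cdots\partial_{\sigma_{i_m}}\mathbf x^{(N)}$ on $[0,1]^{N-1}$ by $n^{-1/2}(cn-1)^{-m}$. Integrating over these $m$ variables from 0 to 1, with the others equal to zero, proves eq. 8.

*Step 3: the limit is a polynomial.* At $t=Nn$, the outputs $\mathbf w_t\cdot\mathbf x(\mathbf a)$ stay bounded as $n'\to\infty$. Along a subsequence they converge to a function $\varphi$ on the finite set $U_0^{N-1}$, and

$$|\varphi(\mathbf a)-H(\nu^{\mathbf a})|\le\epsilon+\delta .$$

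By eq. 8 and the assumption on the gain, all differences of $\varphi$ in $k+1$ distinct indices vanish. The operators $\Delta_i$ commute, so expanding $\prod_i(\Delta_i+(1-\Delta_i))$ gives

$$\varphi=\sum_{|I|\le k}\ \prod_{i\in I}\Delta_i\prod_{i\notin I}(1-\Delta_i)\,\varphi .$$

The summand for $I$ depends only on the letters $a_i$ with $i\in I$. Therefore $V(\nu)=\mathbb E\,\varphi(\mathbf a)$ is a polynomial of degree at most $k$ in the $\pi_{i,a}(\nu)$, and it lies in the closure of $\mathcal V_k$. By eq. 6, $|V-H|\le\epsilon+2\delta$ on $\mathcal Y$. Since $\delta$ was arbitrary, $\operatorname{dist}(H,\mathcal V_k)\le\epsilon$, QED.

For example, let $U=[-1,1]$ and let $H$ be the $k$-th power of the mean input, $k\ge1$. The gain $t^{k+1/2}$ allows an arbitrarily small error. Any gain $o(t^{k+1/2})$ leaves an error of at least $2^{1-k}$. Indeed, on time-independent mixtures of $\delta_1$ and $\delta_{-1}$, every element of $\mathcal V_{k-1}$ is a polynomial of degree below $k$ in the mean, so Chebyshev's bound applies.

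## 6 Memory compression

Let $U$ be a finite alphabet. A Markov source of order $\ell$ has $K=|U|^\ell(|U|-1)$ free parameters. The redundancy of a code for $u_1,\dots,u_t$ is its expected length minus the entropy of these symbols, here in natural units. Rissanen [17] showed that no code has asymptotic redundancy at most $c\ln t$ with $c<K/2$ on a set of parameters of positive Lebesgue measure. Codes that keep explicit counters attain the coefficient $K/2$ [18]. A critical reservoir can take over the role of the counters.

**Corollary.** For each $U$ and $\ell$ there is one critical tanh network with outputs $\tilde o^{\,a}_t=t^{5/2}\mathbf w^a\cdot\mathbf x_t$, $a\in U$, that has the following property. Encode $u_1$ uniformly, and encode $u_{t+1}$ with probabilities $q_t(a)$ proportional to $\max(\tilde o_t^{\,a},1/t)$. Then, for every stationary Markov source of order $\ell$ with positive transition probabilities, the redundancy after $t$ symbols is

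$$\tfrac K2\ln t+O(1),$$

where the $O(1)$ term depends on the source.

**Proof:** Let $I_P\in\mathcal C_0$ indicate that the input ends with the word $P$. By Lemma 2,

$$F^a=\sum_{|P|=\ell}I_P\cdot M_{1,0}I_{Pa}\in\mathcal C_1 .$$

The number $tF^a_t$ counts how often the present context was followed by $a$. All gates are admissible, so Proposition 2 gives $\tilde o^{\,a}_t=F^a_t+O(t^{-3/4})$. This error is smaller than the statistical fluctuation $t^{-1/2}$. App. E derives the stated redundancy from it, QED.

## 7 Summary, Discussion and Outlook

Power law forgetting provides a clock, and this clock turns a tanh reservoir with $s_{\max}=1$ into a memory without a time scale. With a polynomial gain, such reservoirs are universal for scale-free functionals, while subcritical ones reach only the constants. The degrees $1,2,3,\dots$ become available exactly at the gain exponents $3/2,\ 5/2,\ 7/2,\dots$

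A polynomial gain has a modest cost in precision. Since every $f_u$ is 1-Lipschitz, a rounding error $\eta$ per step changes $\mathbf x_t$ by at most $t\eta$. Thus $(\gamma+1)\log_2t+O(1)$ bits per neuron maintain a fixed output accuracy up to time $t$. This is the order of the length of a counter.

The results have limits. The weights are designed, and Theorem 1 gives no bound on the number of neurons. The history is counted from the prescribed initial state, which plays the role of the unexpected event in [7, 8]. Theorem 2(b) concerns tanh, linear readouts and $s_{\max}\le1$. It makes no claim about networks that have the ESP with a larger singular value. It remains open how the exponents depend on the transfer function, and whether a learning rule can find such reservoirs.

# Appendix

## A: The clock sequence

Fix $\kappa>0$ and $C$. Let $T$ be large, depending only on these constants, and put $r_0=(2\kappa T/3)^{-1/2}$. Suppose that for $1\le s\le t$

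$$r_s=r_{s-1}\big(1-\kappa r_{s-1}^2/3+\rho_s\big),\qquad|\rho_s|\le C\big(r_{s-1}^4+(s+T)^{-2}\big).$$

Then $r_t>0$ and, with $\tau=t+T$,

$$r_t^2=\frac3{2\kappa\tau}\big(1+O(\tau^{-3/4})\big). \tag{9}$$

To see this, put $R_s=r_s^{-2}$. As long as $R_{s-1}$ lies between $\kappa(s+T)/3$ and $\kappa(s+T)$, the factor in the recursion is positive and

$$R_s=R_{s-1}+2\kappa/3+O\big((s+T)^{-1}\big).$$

Summation gives $R_s=2\kappa(s+T)/3+O(\ln(s+T))$. For large $T$ this keeps $R_s$ in the required range. Induction yields eq. 9.

## B: Proof of Lemma 4

Consider one bank with pre-activation $r\boldsymbol\phi+z\boldsymbol\psi+e\boldsymbol\zeta$, where $r,z,e$ are real and small. Its new content, output and clock are

$$\begin{aligned}
z^{new}&=z-\tfrac14(2z+e)\tanh^2r+O(|z|^3+|e|^3),\\
v^{new}&=z\tanh^2r+O(|z|^3),\\
r^{new}&=r\big(1-\kappa r^2/3+O(r^4+z^2+e^2)\big).
\end{aligned}\tag{10}$$

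The first two lines follow from eq. 4, applied to the four pairs $r\pm z$, $\pm z$, $r\pm(z+e)$ and $\pm(z-e)$. For the third, note that $\tanh(r+y)+\tanh(r-y)-2\tanh r$ is odd in $r$, even in $y$ and zero at $y=0$. It is therefore $O(|r|y^2)$. What remains is $(4\tanh r+m\mu\tanh\mu r)/(4+m\mu^2)$, whose cubic coefficient is $-\kappa/3$.

Choose $T$ and $r_0$ by app. A, and write $\tau=t+T$. They depend only on the bank. The incoming signal satisfies $|e_t|\le C\delta\tau^{-\alpha}$, where here and below $C$ is independent of $\delta$. In particular, $|e_t|\le1/\tau$ for small $\delta$.

Assume inductively that $|z_s|\le1/(s+T)$ for $s<t$. This is true at the start because $z_0=0$. Then eq. 9 holds for both clocks, so $\tanh^2r_{t-1}=2\beta/\tau+O(\tau^{-7/4})$. Eq. 10 becomes

$$z_t=\omega\Big(1-\frac\beta\tau\Big)z_{t-1}-\frac\beta{2\tau}e_{t-1}+O\big(\tau^{-7/4}(|z_{t-1}|+|e_{t-1}|)\big).$$

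For $Z_t=\tau^\beta z_t$ this reads

$$Z_t=\omega Z_{t-1}-\tfrac\beta2\tau^{\beta-1}e_{t-1}+O\big(\tau^{-7/4}|Z_{t-1}|+\tau^{\beta-7/4}|e_{t-1}|\big). \tag{11}$$

Since $\beta-1-\alpha=j$, one gets $|Z_t|\le(1+C\tau^{-7/4})|Z_{t-1}|+C\delta\tau^j$. The series $\sum\tau^{-7/4}$ converges, so $|Z_t|\le C\delta\tau^{j+1}$. Thus $|z_t|\le C\delta\tau^{-\alpha}\le1/\tau$ for small $\delta$, which closes the induction.

Now fix $\delta$. Insert the bound on $Z_t$ and the assumption on $v$ into eq. 11. For a constant $A'\ne0$,

$$Z_t=\omega Z_{t-1}+A't^jF_{t-1}+O(t^{j-3/4}).$$

Summation gives $Z_t=A'\omega^{-1}t^{j+1}(M_{\omega,j}F)_t+O(t^{j+1/4})$. Hence $z$ carries $M_{\omega,j}F$ with exponent $\beta-j-1=\alpha$.

Finally, the second line of eq. 10 gives $v'_t=(2\beta/\tau)\,\omega z_{t-1}+O(\tau^{-7/4}|z_{t-1}|)$. Together with eq. 2, this proves the claim for $v'$, QED.

## C: Proof of Lemma 5

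The argument separates neutral from contracting directions, as in centre manifold theory. All estimates are derived directly.

### C.1 The neutral subspace and the word $P_*$

Call a neuron **silent** if its coordinate vanishes on all of $X$. Let $E$ be the set of vectors $\mathbf v$ such that, for all $j\ge1$, $\mathbf W^j\mathbf v$ has norm $\|\mathbf v\|$ and is supported on silent neurons.

For a matrix $A$ of norm at most one, $\|A\mathbf v\|=\|\mathbf v\|$ is equivalent to $A^TA\mathbf v=\mathbf v$. Hence $E$ is a subspace. The matrix $\mathbf W$ maps $E$ isometrically into itself, and thus onto itself. Consequently $E$ is supported on silent neurons, $\mathbf W^TE=E$, and $\mathbf WE^\perp\subset E^\perp$.

At $\mathbf h\in X$, the Jacobian of $f_a$ is $\Lambda\mathbf W$ with $\Lambda=\operatorname{diag}(1-f_a(\mathbf h)_i^2)$. The symmetric matrix $\Lambda$ is the identity on $E$. So the Jacobian preserves $E^\perp$, and its norm is at most one.

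**Claim.** There is a nonempty word $P_*$ such that the Jacobian of $f_{P_*}$, restricted to $E^\perp$, has norm less than one, uniformly on $X$.

For each non-silent neuron $i$ there is a nonempty word $P_i$ after which its value is nonzero, whatever the previous state. To find it, take $\mathbf h\in X$ with $h_i\neq0$, write $\mathbf h$ as an image under a sufficiently long word, and use Lemma 1.

For a word $P$, let $\mathcal K(P)$ be the subspace of those $\mathbf v\in E^\perp$ for which

- $\|\mathbf W^{|P|}\mathbf v\|=\|\mathbf v\|$, and
- $(\mathbf W^j\mathbf v)_i=0$ whenever the first $j$ letters of $P$ end with $P_i$.

This subspace can only shrink when $P$ is extended. Choose a nonempty $P_*$ for which its dimension is minimal.

Any $\mathbf v\in\mathcal K(P_*)$ then lies in $\mathcal K(P)$ for all extensions $P$ of $P_*$. Hence $\|\mathbf W^j\mathbf v\|=\|\mathbf v\|$ for all $j$, and $\mathbf W^j\mathbf v$ is supported on silent neurons for all large $j$. So $\mathbf W^j\mathbf v\in E\cap E^\perp$ for large $j$, which forces $\mathbf v=0$.

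Now suppose that the Jacobian of $f_{P_*}$ at a point of $X$ preserves the norm of some $\mathbf v\in E^\perp$. Then each factor preserves the norm, and each $\Lambda$ fixes the vector on which it acts. After $j$ steps this vector is $\mathbf W^j\mathbf v$, and it vanishes wherever $\Lambda_{ii}<1$. Thus $\mathbf v\in\mathcal K(P_*)=\{0\}$. Compactness of $X$ and of the unit sphere proves the claim.

Any $s$ consecutive letters of a block in eq. 7 contain at least $s/(L+|P_*|)-2$ disjoint copies of $P_*$. Along a trajectory in $X$ under a block, a product of $s$ consecutive Jacobians therefore has norm at most $C\vartheta^s$ on $E^\perp$. Here $C$ and $\vartheta<1$ do not depend on $n$.

### C.2 Complex states

For real $p$ and $|q|<\pi/2$,

$$|1-\tanh^2(p+iq)|=(\sinh^2p+\cos^2q)^{-1}\le\cos^{-2}q .$$

Hence $f_a$ is holomorphic on the convex tube $\|\operatorname{Im}\mathbf x\|<n^{-1/2}$, with Lipschitz constant $\lambda_n=\cos^{-2}(n^{-1/2})$. Comparing $\mathbf x$ with $\operatorname{Re}\mathbf x$ shows that $\|\operatorname{Im}\mathbf x\|$ grows by at most the factor $\lambda_n$ per step.

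Since $\lambda_n^n\to e<3$, for large $n$ every word of length at most $n$ gives a holomorphic and 3-Lipschitz map on the tube of radius $n^{-1/2}/3$. This is the first assertion of the lemma.

### C.3 Comparing two blocks

Let $\mathbf h_s$ be a trajectory in $X$ under a block, with Jacobians $J_s$. Let $\mathbf x_s$ be a nearby complex trajectory under the same input. Write $\mathbf x_s-\mathbf h_s=\mathbf z_s+\mathbf y_s$, with $\mathbf z_s$ and $\mathbf y_s$ in the complexifications of $E$ and $E^\perp$. Let $\Pi$ be the orthogonal projection onto $E$, and abbreviate $\mathbf z=\mathbf z_{s-1}$, $\mathbf y=\mathbf y_{s-1}$.

On a silent neuron the pre-activation of $\mathbf h_s$ is zero, so $(\mathbf x_s-\mathbf h_s)_i=\tanh((\mathbf W\mathbf z+\mathbf W\mathbf y)_i)$. On the other neurons $(\mathbf W\mathbf z)_i=0$. The projection $\Pi$ sees only silent neurons, and $\Pi\mathbf W\mathbf y=0$. Taylor expansion therefore gives

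$$\begin{aligned}
\mathbf y_s&=J_s\mathbf y+O(\|\mathbf y\|^2+\|\mathbf z\|^3),\\
\mathbf z_s&=\Pi\tanh(\mathbf W\mathbf z)+O\big(\|\mathbf y\|(\|\mathbf y\|+\|\mathbf z\|)^2\big).
\end{aligned}\tag{12}$$

Suppose that $\|\mathbf y_s\|\le\eta_0$ and $\|\mathbf z_s\|\le\eta\le\eta_0$ for $s\ge s_0$. By variation of constants,

$$\|\mathbf y_s\|\le Y_s:=C\vartheta^{s-s_0}+C\sum_{l=s_0}^{s-1}\vartheta^{s-1-l}\big(\eta_0\|\mathbf y_l\|+\eta^3\big).$$

Then $Y_{s+1}\le(\vartheta+C\eta_0)Y_s+C\eta^3$. Fix $\eta_0$ so small that $\vartheta_1=\vartheta+C\eta_0<1$. This yields

$$\|\mathbf y_s\|=O\big(\vartheta_1^{\,s-s_0}+\eta^3\big). \tag{13}$$

Now let $\mathbf x$ be as in the lemma, and let $\mathbf h$ be a nearest point of $X$. Run both points under $B_a$. Primes denote the corresponding quantities under $B_{a'}$. By C.2, all of $\mathbf z_s,\mathbf y_s,\mathbf z'_s,\mathbf y'_s$ are $O(n^{-1/2})$. The difference $\Phi_a(\mathbf x)-\Phi_{a'}(\mathbf x)$ has three parts.

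- **Contracting part.** The word $Q$ has length of order $\sqrt n$. By eq. 13, $\mathbf y_s$ and $\mathbf y'_s$ are $O(n^{-3/2})$ for $|Q|\le s\le n$.
- **Neutral part.** Both blocks begin with $Q$, so $\mathbf z_s=\mathbf z'_s$ for $s\le|Q|$. Afterwards eq. 12 gives $\|\mathbf z_s-\mathbf z'_s\|\le(1+C/n)\|\mathbf z_{s-1}-\mathbf z'_{s-1}\|+Cn^{-5/2}$. Hence $\mathbf z_n-\mathbf z'_n=O(n^{-3/2})$.
- **Echo states.** During the final $Q$, the trajectories $\mathbf h_s$ and $\mathbf h'_s$ receive the same input. Their difference vanishes on silent neurons, so it lies in $E^\perp$. By Lemma 1 it stays below $\eta_0$ after a bounded number of steps. Eq. 13 with $\eta=0$ gives $\mathbf h_n-\mathbf h'_n=O(\vartheta_1^{|Q|})$.

The sum of the three parts is $O(n^{-3/2})$, QED.

## D: Random rounding of a history

For each $N$ choose a finite set $U_0\subset U$ and a continuous partition of unity $(p_a)_{a\in U_0}$ on $U$, with $p_a$ supported within distance $1/N$ of $a$. Fix $a_1\in U_0$. For $\nu\in\mathcal Y$ and $2\le i\le N$ put

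$$\pi_{i,a}(\nu)=N\int\mathbf 1_{((i-1)/N,\,i/N]}(y)\,p_a(u)\,d\nu(y,u).$$

For each $i$ these numbers form a probability vector. The indicator can be approximated in $L^1[0,1]$ by polynomials, and the first marginal of $\nu$ is Lebesgue measure. Hence $\pi_{i,a}$ is a uniform limit of elements of $\mathcal V_1$.

Draw $a_2,\dots,a_N$ independently with these probabilities. A fixed moment of $\nu^{\mathbf a}$ is a sum of $N$ independent terms of size $O(1/N)$, so its variance is $O(1/N)$. By uniform continuity of the integrand, its mean tends to the same moment of $\nu$ as $N\to\infty$, uniformly in $\nu$.

Since moments are bounded, $\mathbb E\,H(\nu^{\mathbf a})\to H(\nu)$ uniformly in $\nu$ for every Volterra polynomial $H$. By density this holds for every scale-free $H$, which proves eq. 6.

## E: The redundancy

Constants in this appendix may depend on the source. Let $p(a|P)$ be its transition probabilities and $\pi(P)$ the stationary probability of the context $P$. Let $N_t(P,a)$ count the occurrences of $Pa$ up to time $t$, and put $N_t(P)=\sum_aN_t(P,a)$. Then

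$$Y_t=Y_t(P,a)=N_t(P,a)-p(a|P)N_t(P)$$

is a martingale with bounded increments. With $p=p(a|P)$, it satisfies $\mathbb EY_t^2=p(1-p)\pi(P)\,t+O(1)$.

Replacing $Y_t$ by $Y_{t-\lfloor t^{1/4}\rfloor}$ changes its square by $O(t^{3/4})$ in $L^1$. The chain of contexts mixes exponentially fast. Therefore

$$\mathbb E\big[(I_P)_tY_t^2\big]=p(1-p)\pi(P)^2\,t+O(t^{3/4}). \tag{14}$$

By Hoeffding's inequality for finite ergodic Markov chains, all frequencies $N_t(P,a)/t$ are within $t^{-2/5}$ of their limits, except with probability $O(\exp(-ct^{1/5}))$. On the exceptional event the divergence $\mathrm{KL}(p(\cdot|P)\,\|\,q_t)$ is $O(\ln t)$, because $q_t(a)\ge c/t$. Otherwise, for the present context $P$ and large $t$,

$$q_t(a)-p(a|P)=\frac{Y_t(P,a)}{t\,\pi(P)}+O(t^{-3/4})=O(t^{-2/5}).$$

Taylor expansion gives

$$\mathrm{KL}\big(p(\cdot|P)\,\|\,q_t\big)=\sum_a\frac{Y_t(P,a)^2}{2\,p(a|P)\,\pi(P)^2\,t^2}+O(t^{-23/20}).$$

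By eq. 14, the expected divergence is

$$\sum_{P,a}\frac{1-p(a|P)}{2t}+O(t^{-23/20})=\frac K{2t}+O(t^{-23/20}).$$

Up to a bounded term, the redundancy is the sum of these expectations over time. This sum is $\frac K2\ln t+O(1)$, QED.
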